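# LEARNABLE CONCEPTS THAT HAVE NO SMALL LINEAR REPRESENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shvaytser's algorithm learns from positive examples by finding the linear dependencies among a fixed set of functions. For every $\varepsilon>0$ and all large $n$ we construct a class over $n$ boolean variables that is learnable from positive examples in polynomial time, with a number of examples independent of $n$, but whose representation by linear equations requires $2^{(1-\varepsilon)n}$ functions. The bound holds for arbitrary functions over any field, and for the length of a module over any ring. Another class, also learnable in polynomial time, requires $2^{n-o(n)}$ functions. Conversely, $3\cdot 2^{n-n/(L+2)}$ real functions suffice for every class learnable with $L$ mistakes and no false positives.

## 1. Introduction

In Valiant's model [1], a learner that sees only positive examples must generalize without ever accepting a negative one. Shvaytser [2] gave one algorithm for many problems of this kind. It fixes a set $F$ of functions and keeps every linear equation in $F$ that holds on the examples. With monomials of bounded degree it learns $k$-CNF, $k$-term-DNF and several other families. The algebra in [2] is developed for an arbitrary $F$, and the same principle works over finite fields and rings [3]. One may therefore hope that every efficiently learnable class yields to this method, once the right functions and the right ring are chosen.

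We show that this hope fails almost as badly as it can. The $2^n$ monomials represent every class. We construct efficiently learnable classes for which no choice of functions or ring does much better.

Over a field, the least number of functions is essentially the *nondeterministic rank* [4], or *support rank* [5], of the matrix recording which vectors lie outside which concepts. Over the reals, $d$ functions give sign rank at most $d^2+1$ [5]. Exponential lower bounds therefore follow for parities from Forster's theorem [6], and for hyperplanes of finite projective spaces from the work of Alon, Moran and Yehudayoff [7]. These bounds do not exceed $2^{n/2}$, and both classes have small representations over a finite field. Counting arguments [7–9] give nearly maximal bounds for random classes with very small sample complexity. Those classes have no short descriptions, so they say nothing about learning in polynomial time. In constraint satisfaction, Brakensiek et al. [10] found a relation that embeds in a group but in no abelian group. That result concerns embeddings of individual variables, and the class still has bounded degree. We know of no earlier class that is learnable in polynomial time and has a superpolynomial lower bound over all rings.

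Our first example is a class of read-once formulae that requires $(4/3)^{n/2}$ functions (Theorem 3). The main examples require $2^{(1-\varepsilon)n}$ functions and are learnable with a number of mistakes depending only on $\varepsilon$ (Theorem 7). With at most $\log n$ mistakes the bound becomes $2^{n-o(n)}$. Theorem 8 shows that $\varepsilon$ cannot be replaced by $o(1)$ while the number of mistakes stays bounded.

The lower bound is a module version of the inequality that the minimum ranks of a graph and its complement have product at least the number of vertices [11,12]. It calls for a matrix of low rank, which we obtain by the method of Alon and Szegedy [13], in the bipartite form considered by Balla [14]. Two additions are needed. The matrix must be integral with ones on its diagonal, so that it works over all rings at once. The random choice must also be replaced by an explicit code, whose decoder becomes the learning algorithm.

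## 2. Definitions

A *concept* is a subset of $X=\{0,1\}^n$, and its elements are its *positive examples*. Logarithms are to base 2. We use the definition of learning in [2]. For every $h>1$ and every distribution on the target concept, the hypothesis must be contained in the target. With probability at least $1-1/h$, it must reject positive examples of total probability less than $1/h$.

Our learners have a stronger property. A class $C$ is *learnable with $L$ mistakes* if there is a rule assigning a hypothesis $H(S)$ to each set $S$ of positive examples of a concept, such that:

(a) $H(\emptyset)=\emptyset$, and $S\subseteq H(S)\subseteq c$ for every $c\in C$ containing $S$.

(b) $S\subseteq S'$ implies $H(S)\subseteq H(S')$.

(c) In any sequence of positive examples of a concept, at most $L$ examples lie outside the hypothesis formed from their predecessors.

Such a rule learns from $O(h(L+\log h))$ examples, by the argument of [1,2]. Indeed, if the final error is at least $1/h$, then by (b) every example had conditional probability at least $1/h$ of being a mistake. In $2h(L+1+\ln h)$ trials with success probability $1/h$, the probability of at most $L$ successes is below $1/h$.

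A *linear representation* of $C$ consists of a ring $\Lambda$ with identity, a $\Lambda$-module $V$ of finite length, a map $\varphi:X\to V$, and submodules $V_c$ such that

$$x\in c\iff \varphi(x)\in V_c\qquad (c\in C,\ x\in X).$$

The *length* of $V$ is the largest number of strict inclusions in a chain of submodules. It is additive over direct sums. We write $\dim C$ for the least length of a linear representation of $C$, over all rings. No computability is required of $\varphi$.

For example, suppose each concept is the solution set of a system of equations $\sum_i a_if_i(x)=0$, where $f_1,\dots,f_d$ are fixed functions into a field. Then $\varphi=(f_1,\dots,f_d)$ gives a representation of length $d$. Equations over several fields at once are covered by taking a product of fields. Congruences are covered by taking $V$ to be a finite abelian group, whose length is at most $\log|V|$.

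For a fixed set $F$ of functions from $X$ into a field, the *span algorithm* outputs the common zeros of all linear combinations of $F$ that vanish on the examples. This is the hypothesis computed by Algorithm A of [2].

A square matrix is *normalized* if its entries are integers and its diagonal entries are 1. Its rank is taken over $\mathbb Q$. A matrix is *$\ell$-free* if every $\ell\times\ell$ submatrix contains a zero. A *listing procedure* for an $\ell$-free matrix receives $\ell$ distinct row indices and returns the columns that are nonzero in all those rows. There are fewer than $\ell$ such columns.

## 3. Algebraic obstructions to a linear representation

We first check that $\dim C$ limits the span algorithm even when $F$ is too large to be written down.

**Theorem 1:** If the span algorithm with some set $F$ over some field learns $C$ for every $h$, then for $h=2$ it needs at least $(\dim C-2)/2$ examples.

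**Proof:** Since $X$ is finite, the span of $F$ has a finite basis. Let $\varphi(x)$ be the vector of values of this basis at $x$. The hypothesis formed from $S$ is $\{x:\varphi(x)\in\operatorname{Span}\varphi(S)\}$. Taking $h=2^n$ and the uniform distribution on a nonempty concept $c$ shows that

$$c=\{x:\varphi(x)\in \operatorname{Span}\varphi(c)\}.$$

This remains true for $\varphi'=(\varphi,1)$, and then it holds for the empty concept too.

Let $w$ be the largest dimension of $\operatorname{Span}\varphi(c)$. Pass to an infinite extension field. There is a linear map into a space of dimension $w+2$ that is injective on each of the finitely many subspaces $\operatorname{Span}\varphi'(c\cup\{x\})$. Composing it with $\varphi'$ gives a linear representation, so $\dim C\le w+2$.

Choose $w$ points of one concept whose images under $\varphi$ are independent, and give them the uniform distribution. The hypothesis accepts only those of them that were drawn. With at most $w/2$ examples its error is at least $1/2$. □

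**Theorem 2:** Let $x_1,\dots,x_N\in X$ and $c_1,\dots,c_N\in C$ satisfy $x_i\notin c_i$. Let $B$ be a normalized matrix of order $N$ such that

$$i\ne j,\quad B(i,j)\ne0\quad\Longrightarrow\quad x_i\in c_j. \tag{1}$$

Then $\dim C\ge N/\operatorname{rank}B$.

**Proof:** Let $\rho=\operatorname{rank}B$. The rows of $B$ generate a free abelian group of rank $\rho$. Expressing them in a basis gives integers $\alpha_{ip},\beta_{pj}$ with

$$B(i,j)=\sum_{p=1}^{\rho}\alpha_{ip}\beta_{pj}.$$

Take a linear representation of length $d$. Define elements $u_i\in V^\rho$ and module homomorphisms $\pi_j:V^\rho\to V/V_{c_j}$ by

$$u_i=(\alpha_{i1}\varphi(x_i),\dots,\alpha_{i\rho}\varphi(x_i)),\qquad \pi_j(v_1,\dots,v_\rho)=\sum_p\beta_{pj}v_p+V_{c_j}.$$

Then $\pi_j(u_i)=B(i,j)\varphi(x_i)+V_{c_j}$. By (1) this is zero for $i\ne j$. It is nonzero for $i=j$, since $B(j,j)=1$ and $x_j\notin c_j$.

Thus no $u_j$ lies in the submodule generated by the others. Adding them one at a time gives $N$ strict inclusions in $V^\rho$, whose length is $\rho d$. □

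### 3.1. A class of read-once formulae

Let $n=2t$, with variables $y_1,z_1,\dots,y_t,z_t$. Arrange the literals of each pair in the cycle

$$y_i\to z_i\to\neg y_i\to\neg z_i\to y_i,$$

and write $\lambda^+$ for the successor of a literal $\lambda$. Let $C_0$ consist of the $4^t$ formulae

$$\lambda_1\wedge\cdots\wedge\lambda_t\wedge(\lambda_1^+\vee\cdots\vee\lambda_t^+),$$

where $\lambda_i$ is a literal of the $i$-th pair.

**Theorem 3:** $C_0$ is learnable in polynomial time with $n+2$ mistakes, and $\dim C_0\ge(4/3)^{n/2}$.

**Proof:** Number the values $(1,0),(1,1),(0,1),(0,0)$ of a pair by $0,1,2,3\in\mathbb Z_4$. The four literals, in cyclic order, are true on $\{0,1\},\{1,2\},\{2,3\},\{3,0\}$. The concepts are therefore boxes with one corner removed:

$$c_v=(v+\{0,1\}^t)\setminus\{v\},\qquad v\in\mathbb Z_4^t .$$

Consider the $4\times4$ matrix with entry 1 at $(a,b)$ if $a-b\in\{0,1\}$, and 0 otherwise. The alternating sum of its rows vanishes. Its $t$-th tensor power is thus a normalized matrix of rank at most $3^t$. It satisfies (1) for the pairs $(v,c_v)$, and Theorem 2 gives the lower bound.

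For a nonempty set $S$ of examples, let $U_i$ be the set of values seen in coordinate $i$. It has the form $\{b_i\}$ or $\{b_i,b_i+1\}$ for a unique $b_i$. Put $U=\prod_iU_i$ and $b=(b_1,\dots,b_t)$, and let

$$H(S)=(U\setminus\{b\})\cup S.$$

If one box contains another, and the corner of the larger lies in the smaller, then the two corners coincide. This proves (a) and (b). A mistake either enlarges $U$, which happens at most $t+1$ times, or is the corner $b$, which happens at most once for each $U$. □

The tensor power above is the example of Dietzfelbinger, Hromkovič and Schnitger [15] in which a fooling set is larger than the rank. Each concept of $C_0$ is a threshold function, given by $\sum_i\lambda_i^+-(t+1)\sum_i(1-\lambda_i)>1/2$. The sign rank of $C_0$ is therefore at most $n+1$, and cannot give Theorem 3 even over the reals.

## 4. An algorithm for generating matrices of low rank

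We now build normalized matrices of order $2^n$ and rank at most $2^{\varepsilon n}$ that are $\ell$-free for a constant $\ell$. The construction passes from constant order to polynomial order, and then to exponential order.

We use the following case of the forbidden intersection theorem of Frankl and Rödl [16]. *There is an absolute constant $0<\delta<1$ such that, if $4\mid m$ and two families $\mathcal A,\mathcal B$ of subsets of $\{1,\dots,m\}$ satisfy $|A\cap A'|\ne m/4$ for all $A\in\mathcal A$ and $A'\in\mathcal B$, then $|\mathcal A||\mathcal B|\le 2^{2(1-\delta)m}$.* We fix a rational such $\delta$.

**Theorem 4:** Let $k\ge2$ and $m=4k(k-1)$. There is a normalized matrix $B_0$ of order $2^m$ and rank at most $(m+1)^k$ in which every submatrix without zeros has at most $2^{(1-\delta)m}$ rows or at most $2^{(1-\delta)m}$ columns.

**Proof:** Put $w=k(k-1)$. For a prime $p$, let $p^e$ be the largest power of $p$ dividing $w$, possibly with $e=0$. It divides $k$ or $k-1$, so $p^e\le k$. By Lucas' theorem, $p$ does not divide $\binom{w}{p^e}$. Hence $\binom w1,\dots,\binom wk$ have greatest common divisor 1, and there are integers $a_i$ with $\sum_{i=1}^k a_i\binom wi=1$.

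For $A,A'\subseteq\{1,\dots,m\}$ define

$$B_0(A,A')=1-\sum_{i=1}^k a_i\binom{|A\setminus A'|}{i}. \tag{2}$$

This matrix is normalized. Since

$$\binom{|A\setminus A'|}{i}=\sum_{|I|=i}[I\subseteq A]\,[I\cap A'=\emptyset],$$

its rank is at most $\sum_{i=0}^k\binom mi\le(m+1)^k$. The entry (2) vanishes when $|A\setminus A'|=w=m/4$. Given a submatrix without zeros, apply the Frankl–Rödl theorem to its row sets and the complements of its column sets. □

The next step samples from a tensor power, as in [13,14].

**Theorem 5:** For every $\eta>0$ there is an $\ell$ such that, for all sufficiently large $M$, an $\ell$-free normalized matrix of order $M$ and rank at most $M^\eta$ can be constructed deterministically in time $M^{O_\eta(1)}$.

**Proof:** Put $\rho_0=(m+1)^k$, and choose $k$ in Theorem 4 so large that $4\log\rho_0/(\delta m)\le\eta/2$. Let $\Sigma$ be the index set of $B_0$. Set

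$$u=\left\lceil \frac{4\log M}{\delta m}\right\rceil,\qquad \ell=\left\lfloor\frac{4\cdot2^m}{\delta m}\right\rfloor+1 .$$

For words $\sigma_1,\dots,\sigma_M\in\Sigma^u$, not necessarily distinct, define

$$B_1(i,j)=\prod_{p=1}^u B_0(\sigma_i(p),\sigma_j(p)).$$

This matrix is normalized. Its rank is at most $\rho_0^u\le\rho_0M^{\eta/2}$, which is at most $M^\eta$ for large $M$.

Call a box $S_1\times\cdots\times S_u\subseteq\Sigma^u$ *thin* if at least $u/2$ of its sides have size at most $2^{(1-\delta)m}$. Suppose $B_1$ has an $\ell\times\ell$ submatrix without zeros. In each coordinate, its row symbols and column symbols determine a submatrix of $B_0$ without zeros. By Theorem 4, either its $\ell$ row words or its $\ell$ column words lie in a thin box.

Choose the words uniformly and $\ell$-wise independently. There are at most $2^{2^mu}$ boxes, and a thin box has probability at most $2^{-\delta mu/2}$. Since $M\le2^{\delta mu/4}$, the probability that some thin box contains $\sigma_i$ for $\ell$ different indices $i$ is at most

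$$2^{2^mu}M^\ell\,2^{-\delta mu\ell/2}\le 2^{u(2^m-\delta m\ell/4)}<1 .$$

To remove the randomness, identify $\Sigma^u$ with the field of $2^{mu}$ elements. The values of a random polynomial of degree less than $\ell$ at $M$ distinct points are uniform and $\ell$-wise independent. There are $2^{mu\ell}=M^{O_\eta(1)}$ such polynomials. Try them all, checking every $\ell\times\ell$ submatrix for each. □

Exhaustive search is not available at order $2^n$. We use the folded Reed–Solomon codes of Guruswami and Rudra [17] instead. Procedure R below is an erasure version of the decoder of Guruswami and Wang [18]. Its last step follows Kopparty, Ron-Zewi, Saraf and Wootters [19].

**Theorem 6:** Let $a=\lceil\log n\rceil>16$ and $n\ge\ell a$. Let $B_1$ be an $\ell$-free normalized matrix of order $M=2^{4\ell a}$ and rank at most $M^\eta$, and put $s=\ell^{2\ell}$. There is an $(s+1)$-free normalized matrix $B$, indexed by $\{0,1\}^n$, of rank at most $2^{16\eta n}$. Computing an entry of $B$, or running a listing procedure for it, takes $(sn)^{O(1)}$ steps and calls to the corresponding procedures for $B_1$. The exponent is absolute.

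**Proof:** Let $t=\lceil n/(\ell a)\rceil$ and $D=\ell t$. Then $n\le Da\le2n$ and $8D<2^a$. Let $\gamma$ generate the multiplicative group of the field of $2^a$ elements. The field and $\gamma$ can be found in time polynomial in $n$.

Pad a vector $x\in\{0,1\}^n$ with zeros and read it as the coefficients of a polynomial $g_x$ of degree less than $D$. Cut its values at the distinct points $\gamma^0,\dots,\gamma^{8D-1}$ into $2t$ blocks:

$$E_i(x)=\big(g_x(\gamma^{4\ell i}),\dots,g_x(\gamma^{4\ell i+4\ell-1})\big),\qquad 0\le i<2t.$$

A block has $M$ possible values, which we identify with the indices of $B_1$. Define

$$B(x,v)=\prod_{i=0}^{2t-1}B_1(E_i(x),E_i(v)). \tag{3}$$

This matrix is normalized, and its rank is at most $M^{2t\eta}=2^{8Da\eta}\le2^{16\eta n}$.

Suppose we are given a set $I$ of $t$ block positions and, for each $i\in I$, a list $T_i$ of at most $\ell$ block values. The following procedure finds every $x$ with $E_i(x)\in T_i$ for all $i\in I$.

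**Procedure R:**

1. Find polynomials $A_0,\dots,A_{2\ell-1}$ of degree at most $D$, not all zero, such that
$$\sum_{j=0}^{2\ell-1}A_j(\gamma^{4\ell i+e})\,\tau_{e+j}=0$$
for all $i\in I$, all $(\tau_0,\dots,\tau_{4\ell-1})\in T_i$, and $0\le e<2\ell$.

2. Compute the space $W$ of polynomials $g$ of degree less than $D$ that satisfy
$$\sum_j A_j(Y)\,g(\gamma^jY)=0. \tag{4}$$

3. Among the evaluation points of the blocks in $I$, choose $\dim W$ points whose values determine an element of $W$. Try all values that the lists allow at these points. Return the resulting polynomials that equal $g_x$ for an $x$ agreeing with all the lists.

Step 1 has $2\ell(D+1)$ unknowns and at most $2\ell D$ homogeneous equations, so it has a solution. If $x$ agrees with the lists, the left side of (4) for $g=g_x$ has degree less than $2D$ and has $2\ell t=2D$ distinct roots. Hence $g_x\in W$.

To bound $\dim W$, cancel the largest power of $Y$ dividing all the $A_j$. Then $P(Z)=\sum_jA_j(0)Z^j$ is a nonzero polynomial of degree less than $2\ell$. If $g\in W$ has lowest term $g_eY^e$, the coefficient of $Y^e$ in (4) is $g_eP(\gamma^e)$. So fewer than $2\ell$ exponents occur as lowest exponents in $W$, and $\dim W<2\ell$.

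The blocks in $I$ contain $4D$ evaluation points, so the choice in step 3 is possible. Each chosen point has at most $\ell$ allowed values. Procedure R therefore returns at most $s$ vectors, in time $(sn)^{O(1)}$.

Now take $s+1$ distinct rows of $B$. If they showed at most $\ell$ block values at each of $t$ positions, Procedure R would return all of them, which is impossible. Hence there are $t$ positions at each of which they show at least $\ell$ values. At each such position, apply the listing procedure of $B_1$ to $\ell$ of these values, obtaining a list $T_i$ of size less than $\ell$.

By (3), a column $v$ that is nonzero in all the given rows has $E_i(v)\in T_i$ at these positions. There are at most $s$ such columns. We find them by running Procedure R and checking the entries. □

## 5. Learnability of the classes defined by these matrices

For a normalized matrix $B$ indexed by $X$, let $C(B)$ consist of the concepts

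$$c_v=\{x\in X: x\ne v,\ B(x,v)\ne0\},\qquad v\in X .$$

If $B$ is $\ell$-free, we learn $C(B)$ from a set $S$ of positive examples as follows.

**Algorithm L:**

1. If $|S|<\ell$, output $S$.

2. Otherwise apply the listing procedure to $\ell$ elements of $S$. Keep the returned vectors $v$ with $S\subseteq c_v$, and output the intersection of their concepts.

**Theorem 7:** For every $\varepsilon>0$ there is an $L$ such that, for all sufficiently large $n$, there is a class $C$ over $n$ variables with the following properties.

(i) Each concept is named by $n$ bits, and membership is decidable in polynomial time.

(ii) $C$ is learnable in polynomial time with $L$ mistakes, and hence from $O(h(L+\log h))$ positive examples.

(iii) $\dim C\ge2^{(1-\varepsilon)n}$.

The algorithms are deterministic and uniform in $n$. The degrees of their polynomial time bounds do not depend on $\varepsilon$.

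**Proof:** Take $\eta=\varepsilon/256$, and let $\ell_1$ be the constant of Theorem 5. Put

$$\ell_2=\ell_1^{2\ell_1}+1,\qquad \ell_3=\ell_2^{2\ell_2}+1,\qquad n'=4\ell_2\lceil\log n\rceil .$$

Theorem 5 supplies an $\ell_1$-free matrix of order $2^{4\ell_1\lceil\log n'\rceil}$. Constructing it, and listing by inspection, take time $(\log n)^{O_\varepsilon(1)}=O_\varepsilon(n)$.

Theorem 6, with $n'$ in place of $n$, turns it into an $\ell_2$-free matrix of order $2^{n'}$ and rank at most $2^{16\eta n'}$. A second application gives an $\ell_3$-free normalized matrix $B$ of order $2^n$ and rank at most $2^{256\eta n}=2^{\varepsilon n}$. Its entries and lists are computable in time $O_\varepsilon(n^\kappa)$ for an absolute constant $\kappa$.

Let $C=C(B)$. Property (i) is immediate. Property (iii) is Theorem 2, applied to the pairs $(v,c_v)$.

For (ii), use Algorithm L with $\ell=\ell_3$. Its hypothesis is described by fewer than $\ell_3$ vectors. Once $|S|\ge\ell_3$, the hypothesis is the intersection of all concepts containing $S$, so (a) and (b) hold. At most $\ell_3$ mistakes occur before that stage. Every later mistake eliminates one of fewer than $\ell_3$ candidates. We may take $L=2\ell_3$. □

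**Corollary 7.1:** There is a uniform sequence of classes $C_n$, defined for large $n$ and satisfying (i), that is learnable in polynomial time with at most $\log n$ mistakes and has $\dim C_n\ge2^{n-o(n)}$.

**Proof:** For $\varepsilon=1/j$ the construction is uniform in $j$, and its constants are computable from $j$. So there is a computable function $T(j)$ that bounds the number of mistakes, the threshold on $n$, and the constant factors in the running times. Given $n$, use the largest $j\le n$ for which the computation of $T(j)$ halts within $n$ steps with $T(j)\le\log n$. This $j$ can be found in polynomial time and tends to infinity. □

**Corollary 7.2:** Over any field and with any fixed set of functions, the span algorithm either fails to learn the class of Theorem 7, or needs at least $2^{(1-\varepsilon)n-1}-1$ examples already for $h=2$.

**Proof:** Combine Theorem 1 with (iii). □

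## 6. Representation of classes learnable with few mistakes

A bounded number of mistakes always permits some saving in the exponent. Thus $L$ in Theorem 7 must grow as $\varepsilon$ tends to zero.

**Theorem 8:** If $C$ is learnable with $L$ mistakes, efficiently or not, then it is represented by linear equations in at most $3\cdot2^{n-n/(L+2)}$ real functions.

**Proof:** Let $\theta=2^{n/(L+2)}$. Call a set $G\subseteq X$ *good* if $|G|\ge\theta$ and every concept contains either all of $G$ or fewer than $|G|/\theta$ of its points. We show that every set $Y$ with $|Y|\ge\theta^{L+1}$ has a good subset.

Start with $G_0=Y$. As long as some concept $c_{i+1}$ satisfies

$$|G_i|/\theta\le|G_i\cap c_{i+1}|<|G_i|,$$

put $G_{i+1}=G_i\cap c_{i+1}$. Suppose this stops at $G_j$. If $j\ge1$, choose $x_j\in G_j$ and $x_i\in G_i\setminus G_{i+1}$ for $1\le i<j$. Present $x_j,\dots,x_1$ as positive examples of $c_1$. The first is a mistake. So is each later $x_i$, because its predecessors lie in $c_{i+1}$ and $x_i$ does not. Hence $j\le L$, so $|G_j|\ge|Y|/\theta^L\ge\theta$ and $G_j$ is good.

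Remove good sets from $X$ until fewer than $\theta^{L+1}=2^n/\theta$ points remain. Give each remaining point its own indicator function. Let $\nu(x)$ be the integer with binary expansion $x$. For each removed set $G$, take the functions

$$[x\in G]\,\nu(x)^e,\qquad 0\le e\le|G|/\theta .$$

There are at most $2|G|/\theta$ of them. If a concept $c$ does not contain $G$, then

$$[x\in G]\prod_{y\in c\cap G}(\nu(x)-\nu(y))$$

is a linear combination of these functions. It vanishes on $c$ and is nonzero on $G\setminus c$. Every negative example of every concept is thus excluded by an equation that holds on the concept. The total number of functions is at most $3\cdot2^n/\theta$. □

## 7. Concluding remarks

Linear dependence is a sufficient reason for learnability from positive examples, but it is far from a necessary one. No change of functions, field or ring extends the method of [2], with a representation of polynomial length, to all classes learnable in polynomial time. It already fails on a class of read-once formulae. For classes learnable with a bounded number of mistakes, the exponent $(\log\dim C)/n$ can be arbitrarily close to 1, although it stays away from 1 for each fixed bound.

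We have not determined the best tradeoff for efficient learners. Theorem 8 forces $L\ge1/\varepsilon-2$, while the constant in Theorem 7 is far larger. Our argument also uses the commutativity of addition, and does not apply to representations by subgroups of nonabelian groups.

## References

1. L. G. Valiant, "A theory of the learnable", *Communications of the ACM* 27 (1984).
2. H. Shvaytser, "Representing knowledge in learning systems by pseudo boolean functions", *Theoretical Aspects of Reasoning about Knowledge*, 1988.
3. D. Helmbold, R. Sloan and M. K. Warmuth, "Learning integer lattices", *SIAM J. Computing* 21 (1992).
4. R. de Wolf, "Nondeterministic quantum query and communication complexities", *SIAM J. Computing* 32 (2003).
5. M. Göös, N. Harms, V. Imbach and D. Sokolov, "Sign-rank of $k$-Hamming distance is constant", arXiv:2506.12022.
6. J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity", *J. Computer and System Sciences* 65 (2002).
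7. N. Alon, S. Moran and A. Yehudayoff, "Sign rank versus VC dimension", arXiv:1503.07648.
8. S. Ben-David, N. Eiron and H. U. Simon, "Limitations of learning via embeddings in Euclidean half spaces", *J. Machine Learning Research* 3 (2002).
9. L. Rónyai, L. Babai and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials", *J. American Mathematical Society* 14 (2001).
10. J. Brakensiek, V. Guruswami, B. M. P. Jansen, V. Lagerkvist and M. Wahlström, "The richness of CSP non-redundancy", arXiv:2507.07942.
11. R. Peeters, "Orthogonal representations over finite fields and the chromatic number of graphs", *Combinatorica* 16 (1996).
12. E. Lubetzky and U. Stav, "Nonlinear index coding outperforming the linear optimum", *IEEE Trans. Information Theory* 55 (2009).
13. N. Alon and M. Szegedy, "Large sets of nearly orthogonal vectors", *Graphs and Combinatorics* 15 (1999).
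14. I. Balla, "Orthonormal representations, vector chromatic number, and extension complexity", *Bull. London Mathematical Society* 56 (2024).
15. M. Dietzfelbinger, J. Hromkovič and G. Schnitger, "A comparison of two lower-bound methods for communication complexity", *Theoretical Computer Science* 168 (1996).
16. P. Frankl and V. Rödl, "Forbidden intersections", *Trans. American Mathematical Society* 300 (1987).
17. V. Guruswami and A. Rudra, "Explicit codes achieving list decoding capacity: error-correction with optimal redundancy", *IEEE Trans. Information Theory* 54 (2008).
18. V. Guruswami and C. Wang, "Linear-algebraic list decoding for variants of Reed–Solomon codes", *IEEE Trans. Information Theory* 59 (2013).
19. S. Kopparty, N. Ron-Zewi, S. Saraf and M. Wootters, "Improved decoding of folded Reed–Solomon and multiplicity codes", *IEEE Symposium on Foundations of Computer Science*, 2018.
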